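# OBSERVABLE-ADAPTED VORTICITY, SINGLE DIV–CURL PRODUCTS, AND MARKOV-ADMISSIBLE VARIANCE COLLAPSE ON TORI OF DIMENSION AT LEAST TWELVE**Abstract.** Under simple random walk on the torus $\mathbb Z_n^d$, a bounded observable can have asymptotic variance of order $n^2$. How much of this can one vorticity, chosen for that observable, remove while all transition rates stay non-negative?

Claude

*Autonomous unpublished manuscript*

We show that for $d\ge12$ it can remove almost all of it. First, every observable with $|f|\le1$ has a Markov-admissible vorticity under which its asymptotic variance is $O_d(\log^{12}n)$, a polylogarithmic factor from the guarantee of independent sampling. Second, every mean-zero $f\in L^2(\mathbb T^d)$ is a single div–curl product $u\cdot\nabla v$ with $\operatorname{div}u=0$ and $\|u\|_2\|\nabla v\|_2\le C_d\|f\|_2$. This is a positive result, for square-integrable data in high dimension, on the surjectivity problem of Coifman, Lions, Meyer and Semmes. In both statements one flow serves $r$ given observables when $d\ge6r+6$. The main tool is a Lyapunov convexity theorem with a gradient bound. Finally, a graph on ten vertices gives a negative answer to Eriksson's question on per-observable attainability for general graphs.

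*2020 Mathematics Subject Classification.* Primary 60J27, 35F20; Secondary 60J22, 42B37.

## 1. Introduction

Vorticity makes a Markov chain non-reversible without enlarging its state space [1, 18]. Let $G$ be a finite connected graph with conductances $w_{xy}$ and a positive target distribution $\pi$. The reversible generator has rates $L_{xy}=w_{xy}/\pi_x$ and Dirichlet form $\mathcal E(v)=\langle v,-Lv\rangle_\pi$. A *circulation* $J\in\mathcal Z_1(G)$ is a skew-symmetric matrix supported on the edges with $J\mathbf 1=0$. With $D_\pi=\operatorname{diag}(\pi)$, the *Markov-admissible* generators are
$$\mathcal M(L,\pi)=\{Q=L+D_\pi^{-1}J:\ J\in\mathcal Z_1(G),\ |J_{xy}|\le w_{xy}\}.$$
A centered observable $f$ has asymptotic variance $\sigma^2(f,Q)=2\langle f,(-Q)^{-1}f\rangle_\pi$.

Eriksson [7, Theorem 2.1] proved that
$$\sigma^2(f,L+D_\pi^{-1}J)\ \ge\ \lim_{\gamma\to\infty}\sigma^2(f,L+\gamma D_\pi^{-1}J)=2\sup_{v\in\ker J}\{2\langle f,v\rangle_\pi-\mathcal E(v)\},\tag{1}$$
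and that admissible generators obey the holding-time floor
$$\sigma^2(f,Q)\ge\sum_x\pi_xf_x^2/|L_{xx}|.\tag{2}$$
The limit in (1) vanishes exactly when $D_\pi f=Jv$ for some $v$. This requires $D_\pi f$ to be orthogonal to the immune space $\mathcal I(G)=\bigcap_J\ker J$. The limit leaves $\mathcal M(L,\pi)$, however, so it does not say what an actual Markov chain can achieve. Three questions arise.

1. *Attainability.* Is every vector in $\mathcal I(G)^\perp$ of the form $Jv$? This is Open Question (2) of [7].
2. *Admissible collapse.* Can a Markov chain bring a prescribed observable close to the floor (2), however irregular that observable is?
3. *Finite energy.* In the continuum, $Jv$ becomes $u\cdot\nabla v$ with $\operatorname{div}u=0$. Does every observable have this form with $u,\nabla v\in L^2$?

Non-reversibility improves mixing and relaxation times by essentially at most a square root [2, 3]. The variance of a given observable is not limited in this way, and the choice of a drift adapted to it is studied in [6]. Song, Fantuzzi and Tobasco [17] treat the corresponding heat-transfer problem. They prove a lower bound in terms of the Hardy norm and match it for particular sources.

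The third question goes back to Coifman, Lions, Meyer and Semmes [4]. They showed that div–curl products and Jacobians lie in the Hardy space, represented each Hardy function as an infinite sum of them, and asked whether one term suffices. The Jacobian equation is solvable for positive Hölder data [5]; see [9] for the difficulties with discontinuous data. The question of [4] was recently answered negatively for the Jacobian [10], and hence for div–curl products in the plane.

**Overview of Main Results.**

- **Markov-Admissible Variance Collapse (Theorem 5.1).** Let $d\ge6r+6$, and let $w$ and $\pi$ on $\mathbb Z_n^d$ be comparable to $n^{-d}$. For any $r$ centered observables bounded by one, a single $Q\in\mathcal M(L,\pi)$ gives each of them asymptotic variance $O(\log^{12}n)$. For observables with $\|f\|_\pi$ of order one, this is within a polylogarithmic factor of (2).
- **Single Div–Curl Products (Theorem 4.2).** If $d\ge6r+6$, any $r$ mean-zero functions in $L^2(\mathbb T^d)$ can be written as $u\cdot\nabla v_i$, with one divergence-free $u\in L^2$ and with $v_i\in H^1$.
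- **Lyapunov Convexity with a Gradient Bound (Theorem 3.1).** On $\mathbb T^k$, $k\ge3$, a function with gradient norm $O(M^{1/k+\varepsilon})$ in $L^2$ can imitate a uniform random variable exactly in $M$ prescribed integrals.
- **Failure of Attainability on General Graphs (Theorem 2.1).** Question 1 has a negative answer.

These are existence theorems. The vorticity depends on the centered observable, so they do not give a sampling algorithm. We do not treat dimensions $3\le d\le11$, or data that lie only in the Hardy space.

We write $\mathbb T=\mathbb R/\mathbb Z$, $\mathrm e(\theta)=e^{2\pi i\theta}$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The degree of a trigonometric polynomial is its largest degree in any one variable.

## 2. The Level-Set Obstruction and a Ten-Vertex Counterexample

If $f=u\cdot\nabla v$ on $\mathbb T^d$, with $u\in L^2$ divergence-free and $v\in H^1$, then
$$\int f\,\phi(v)=0\qquad\text{for every bounded continuous }\phi,\tag{3}$$
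because $\phi(v)\nabla v$ is a gradient. Thus $f$ must cancel on every level set of $v$. Meeting these infinitely many nonlinear constraints is the main difficulty below. A discrete form of (3) settles Question 1.

**Theorem 2.1** (Failure of attainability). *Let $G$ be $K_4$ with each edge subdivided once. Some $b\in\mathcal I(G)^\perp$ has positive distance from $\bigcup_J\operatorname{im}J$. For all $w$ and $\pi$, the observable $f=D_\pi^{-1}b$ satisfies $\inf_{J\in\mathcal Z_1(G)}\sigma^2(f,L+D_\pi^{-1}J)>0$.*

*Proof.* Call the branch vertices $0,1,2,3$ and the midpoints $ij$. Let $b$ vanish at the branch vertices, and put $b_{0i}=-1$ and $b_{ij}=1$ for distinct $i,j\ge1$. The graph is 2-connected and bipartite, so $\mathcal I(G)$ is spanned by the indicators of its two color classes [7, Theorem 3.1]. Hence $b\in\mathcal I(G)^\perp$.

A circulation $J$ on $G$ comes from a circulation $(c_{ij})$ on $K_4$. If $b'=Jv$, then $b'_{ij}=c_{ij}(v_j-v_i)$, and we may assume $v_0=0$. Kirchhoff's law gives
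$$\sum_{i<j}b'_{ij}(v_i^2+v_iv_j+v_j^2)=\sum_{i<j}c_{ij}(v_j^3-v_i^3)=0.$$
For $b'=b$, the left side is $\frac12(v_1^2+v_2^2+v_3^2)+\frac12(v_1+v_2+v_3)^2$. This form stays positive definite for $b'$ near $b$. It then forces $v_1=v_2=v_3=0$, so every $b'_{ij}$ vanishes, a contradiction.

Finally, $\ker J=(\operatorname{im}J)^\perp$. By (1), the variance is at least a fixed positive multiple of $\operatorname{dist}(b,\operatorname{im}J)^2$. □

## 3. Lyapunov Convexity with a Gradient Bound and Balanced Shears

Lyapunov's convexity theorem replaces a random choice by a deterministic one while preserving finitely many integrals. Regular versions for signs and phases are due to Hobby and Rice [11] and to Lazarev and Lieb [13]. We need one for nonlinear integrands. Our proof uses a constrained Gaussian walk, an idea from discrepancy theory [14]. Part (a) is related by duality to lower bounds on the number of negative eigenvalues of Schrödinger operators [8].

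**Theorem 3.1** (Lyapunov convexity in $H^1$). *Let $k\ge3$, $1<\nu<k/2$ and $M\ge1$. The constants $C$ depend only on $k$ and $\nu$.*

(a) Unit fields. *For real $h_1,\dots,h_M\in L^\infty(\mathbb T^k)$ and $\varepsilon>0$, there is a $C^1$ map $\mathbf n$ from $\mathbb T^k$ to the unit sphere of a real separable Hilbert space such that*
$$\Big|\int h_i\mathbf n\Big|^2\le\varepsilon\quad(1\le i\le M),\qquad\int|\nabla\mathbf n|^2\le CM^{2\nu/k}.$$

(b) Exact selection. *Let $g_1,\dots,g_M:\mathbb T^k\times[0,1]\to\mathbb R$ be bounded, measurable and uniformly Lipschitz in the second variable. There is $U\in H^1(\mathbb T^k;[0,1])$ with $\|\nabla U\|_2^2\le CM^{2\nu/k}$ and*
$$\int g_i(y,U(y))\,dy=\iint g_i(y,\alpha)\,d\alpha\,dy\qquad(1\le i\le M).$$

*Proof. Proof of (a).* Let $\mathcal H=H^{k/2+\nu}(\mathbb T^k)$, and let $\mathbf a(y)\in\mathcal H$ represent evaluation at $y$. Since $\nu>1$, the map $\mathbf a$ is $C^1$. Its norm is a positive constant. We claim that the orthogonal projection $P$ onto any closed subspace of codimension at most $M$ satisfies
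$$\int|P\mathbf a|^{-2}\le\Lambda:=CM^{2\nu/k}.\tag{4}$$

Fix an integer $R\ge M^{1/k}$. The real trigonometric polynomials of degree at most $R$ form a space of dimension $D=(2R+1)^k$. Choose an $L^2$-orthonormal basis $(\phi_j)$ whose first $D-M$ elements lie in the range of $P$. Since $\sum_{j\le D}\phi_j^2\equiv D$, Markov's inequality gives
$$S(y):=\sum_{j\le D-M}\phi_j(y)^2\ge D/2$$
outside a set of measure $2M/D$. The function $\sum_{j\le D-M}\phi_j(y)\phi_j$ lies in the range of $P$, takes the value $S(y)$ at $y$, and has $\mathcal H$-norm at most $CR^{k/2+\nu}S(y)^{1/2}$. Thus $|P\mathbf a(y)|\ge cR^{-\nu}$ outside that set. Summing over dyadic $R$ proves (4), because $2\nu<k$.

Let $\mathcal K=\{\omega\in C(\mathbb T^k):\|\omega\|_2^2\le\Lambda\}$, a closed convex set. For $\omega\in\mathcal K$, define
$$\mathbf b_i=\int h_i\,\omega\,\mathbf a,\qquad B=\sum_i\mathbf b_i\otimes\mathbf b_i,\qquad A=(I+B/\varepsilon)^{-1},\qquad\omega'=|A\mathbf a|^{-1}.$$
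The self-adjoint operator $A$ is the identity on $\{\mathbf b_1,\dots,\mathbf b_M\}^\perp$, so (4) gives $\omega'\in\mathcal K$. The vectors $\mathbf b_i$ are bounded uniformly over $\mathcal K$. Hence the functions $\omega'$ are uniformly bounded and uniformly Lipschitz. By Schauder's theorem, the continuous map $\omega\mapsto\omega'$ has a fixed point.

For this $\omega$, put $\mathbf n=\omega A\mathbf a=A\mathbf a/|A\mathbf a|$. Then $|\nabla\mathbf n|\le\omega|\nabla\mathbf a|$, which gives the gradient bound. Also $\int h_i\mathbf n=A\mathbf b_i$ and $|A\mathbf b_i|^2\le\|ABA\|\le\varepsilon$.

*Proof of (b).* By Rellich's theorem, it suffices to meet the equations up to an arbitrarily small error, with a uniform gradient bound. We may therefore smooth the $g_i$ in $\alpha$. We also subtract constants so that $\iint g_i=0$. Below, $K$ denotes constants that may depend on these functions.

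Let $Z$ be a standard normal variable with distribution function $\mathcal N$. For $0\le\theta\le1$, set
$$\Psi_i(\theta,y,b)=\mathbb E\,g_i\big(y,\mathcal N(b+\sqrt{1-\theta}\,Z)\big),\qquad\mathcal A_i(\theta,B)=\int\Psi_i(\theta,y,B(y))\,dy.$$
The derivatives of $\Psi_i$ in $(\theta,b)$ are bounded, $\partial_\theta\Psi_i+\frac12\partial_b^2\Psi_i=0$, and $\mathcal A_i(0,0)=0$.

Starting from $B=0$, we advance $\theta$ in steps $\delta$, where $1/\delta$ is an integer. Given $B\in H^1(\mathbb T^k)$ at time $\theta$, apply (a) with $h_i=\partial_b\Psi_i(\theta,\cdot,B)$ and $\varepsilon=\delta$. Let $\mathbf n_j$ be the coordinates of $\mathbf n$ in an orthonormal basis, and let $\xi=\sum_jZ_j\mathbf n_j$ with independent standard normal $Z_j$. This is a centered random element of $H^1$, and each $\xi(y)$ is standard normal.

Put $B'=B+\sqrt\delta\,\xi$. By Taylor's formula, the increment $\Delta_i=\mathcal A_i(\theta+\delta,B')-\mathcal A_i(\theta,B)$ equals
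$$\sqrt\delta\int h_i\xi+\frac\delta2\int\partial_b^2\Psi_i\,(\xi^2-1)+O\Big(K\delta^{3/2}\int(1+|\xi|^3)\Big).$$
The first two terms are centered, and $\mathbb E(\int h_i\xi)^2\le\delta$. So $|\mathbb E\Delta_i|\le K\delta^{3/2}$ and $\mathbb E\Delta_i^2\le K\delta^2$. Since $|\mathcal A_i|\le K$, the quantity
$$\|\nabla B\|_2^2+\delta^{-1/4}\sum_i\mathcal A_i(\theta,B)^2$$
increases in expectation by at most $C\delta M^{2\nu/k}+K\delta^{5/4}$. Choose a realization with no larger increase, and continue.

At $\theta=1$, this quantity is at most $CM^{2\nu/k}+K\delta^{1/4}$. For small $\delta$, the function $U=\mathcal N(B)$ has the required gradient bound, and its errors $\mathcal A_i(1,B)$ tend to zero with $\delta$. □

We now use Theorem 3.1 to meet (3). Fix $r\ge1$ and put
$$m=2r,\qquad k=2m+1,\qquad Y=\mathbb T^{k+1}\times\mathbb T.$$
Write points of $Y$ as $(y,s)$, with $y=(y_0,\dots,y_k)$. Fix disjoint closed arcs $I_0,\dots,I_k\subset\mathbb T$ of positive length. A function on $Y$ is *windowed* if, for each $a$, it does not depend on $y_a$ when $s\in I_a$. This will let the flow avoid directions in which the function is steep.

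**Theorem 3.2** (Balanced shears). *Let $N\ge2$, and let $\bar f_1,\dots,\bar f_r$ be smooth mean-zero functions on $\mathbb T^m\times Y$ that are trigonometric polynomials of degree at most $N$ in the first variable. Let $\|\Omega\|_{L^2(Y)}\le1$ and $\varepsilon>0$. There is a Lipschitz windowed map $p:Y\to\mathbb R^m$ such that*
$$\Big|\int_Y\bar f_i(\tau-p(y,s),y,s)\,dy\,ds\Big|\le\varepsilon\qquad\text{for all }\tau\text{ and }i,$$
*and, with $C$ depending only on $r$,*
$$\|\nabla p\|_2+\|\Omega\,\partial_sp\|_2\le C,\qquad\|\partial_sp\|_\infty\le C\log N.$$

*Proof.* Take $\nu=1+1/(4m)$, so that $2m\nu/k<1$.

*Step 1: windowed selection.* Define $\Theta:\mathbb T\times[0,1]^{k+1}\to[0,1]$ by $\Theta(s,\alpha)=\alpha_a$ for $s\in I_a$. On the gap between consecutive arcs $I_a$ and $I_{a'}$, let $\lambda$ run linearly from $0$ to $1$, and put
$$\Theta(s,\alpha)=F_\lambda\big((1-\lambda)\alpha_a+\lambda\alpha_{a'}\big).$$
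Here $F_\lambda$ is the distribution function of its argument when $\alpha$ is uniform. The corresponding density is at most $2$, so $\Theta$ is Lipschitz. For each $s$, the variable $\Theta(s,\alpha)$ is uniform on $[0,1]$.

Take bounded real functions $b_1,\dots,b_M$ on $Y$ and Lipschitz real functions $\phi_1,\dots,\phi_M$ on $[0,1]$. Consider the $M$ integrals $\iint b_i\,\phi_i(\Theta(s,\alpha))$ over $Y\times[0,1]^{k+1}$. By Theorem 3.1(b), we can replace the variables $\alpha_a$, one at a time, by functions $U_a$ of the $k$ coordinates of $y$ other than $y_a$, without changing these integrals. Then $U=\Theta(s,U_0,\dots,U_k)$ is windowed, and
$$\int_Yb_i\phi_i(U)=\int_Yb_i\int_0^1\phi_i,\qquad\|\nabla U\|_2^2\le CM^{2\nu/k},\qquad|\partial_sU|\le C.\tag{5}$$

*Step 2: removing the frequencies in order.* Write $\bar f_i=\sum_\zeta b_{i,\zeta}(y,s)\,\mathrm e(\zeta\cdot t)$, and set
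$$V_{i,\zeta}(p)=\int_Yb_{i,\zeta}\,\mathrm e(-\zeta\cdot p).$$
We make all these numbers vanish. Those with $\zeta=0$ vanish for every $p$.

Start from $p=0$. In round $j=1,\dots,N$, treat the coordinate vectors $\mathbf e_1,\dots,\mathbf e_m$ in turn. For $\mathbf e_c$, apply (5) to real and imaginary parts, with $M\le Cj^m$, to find $U$ such that
$$V_{i,\zeta}(p\pm j^{-1}U\mathbf e_c)=V_{i,\zeta}(p)\int_0^1\mathrm e(\mp\zeta_c\alpha/j)\,d\alpha$$
for both signs, all $i$ and all $|\zeta|_\infty\le j$. Replace $p$ by $p\pm j^{-1}U\mathbf e_c$. This preserves the zeros already obtained and creates zeros whenever $|\zeta_c|=j$. After round $j$, all $V_{i,\zeta}$ with $|\zeta|_\infty\le j$ vanish.

At each step, choose the sign that makes the cross term in $\|\nabla p\|_2^2+\|\Omega\,\partial_sp\|_2^2$ non-positive. The final value of this quadratic form is at most
$$C\sum_{j\ge1}j^{-2+2m\nu/k}<\infty.$$
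Also $|\partial_sp|\le C\sum_{j\le N}j^{-1}$. Finally, mollify $p$ slightly in $y$. It becomes Lipschitz and remains windowed. By dominated convergence, the stated bounds hold with an arbitrarily small error in the integrals. □

## 4. Random Shears and Single Div–Curl Products

Let $d\ge6r+6$, and put $l=d-m-k-2\ge3$. We use coordinates
$$(t,y,s,z)\in\mathbb T^m\times Y\times\mathbb T^l=\mathbb T^d.$$
Constants now depend only on $d$. For smooth $f_1,\dots,f_r$ and a smooth map $h:\mathbb T^l\to\mathbb R^m$, define
$$f_i^h=f_i(t-h(z),y,s,z),\qquad\bar f_i=\int f_i^h\,dz,\qquad\Gamma_i=\nabla_z\Delta_z^{-1}(f_i^h-\bar f_i).$$
Thus $f_i^h=\bar f_i+\operatorname{div}_z\Gamma_i$. For $q\in\{2,\infty\}$, put
$$[F]_q=\|F\|_q+\|\nabla_tF\|_q,\qquad K_q=\sum_i\big([\bar f_i]_q+[\Gamma_i]_q\big).$$
A random $h$ gains the derivative in $t$ that $K_q$ requires. The idea comes from the smoothing of generic projections; see [16].

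**Theorem 4.1** (Regularization by a random shear). *Let $f_1,\dots,f_r$ be trigonometric polynomials of degree at most $N$, where $N\ge3$.*

(a) Mean-square bound. *If $\|f_i\|_2\le1$, some smooth $h$ has $\|\nabla h\|_\infty+K_2\le C$.*

(b) Uniform bound. *If $\|f_i\|_\infty\le1$, some smooth $h$ has $\|\nabla h\|_\infty\le C\log^2N$ and $K_\infty\le C\log^{3/2}N$.*

*Proof. Proof of (a).* Let $2\pi h(z)=\sum_{j=1}^l(Z_j\cos2\pi z_j+Z_j'\sin2\pi z_j)$, with independent standard Gaussian vectors in $\mathbb R^m$. For $\zeta\in\mathbb Z^m$, the field $\phi_\zeta=\mathrm e(-\zeta\cdot h)$ satisfies
$$\mathbb E\,\phi_\zeta(z+z')\overline{\phi_\zeta(z')}=\exp\Big(-|\zeta|^2\sum_j(1-\cos2\pi z_j)\Big).$$
The Fourier coefficients $\mu_\zeta(\xi)$ of this function form a probability distribution on $\mathbb Z^l$. They are bounded by its integral, which is at most $C\langle\zeta\rangle^{-l}$. For $b\in L^2(\mathbb T^l)$, it follows that
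$$\mathbb E\sum_\xi\langle\xi\rangle^{-2}\big|\widehat{b\phi_\zeta}(\xi)\big|^2=\sum_{\xi'}|\hat b(\xi')|^2\sum_\xi\langle\xi\rangle^{-2}\mu_\zeta(\xi-\xi')\le C\langle\zeta\rangle^{-2}\|b\|_2^2.$$
For the last step, split the inner sum at $|\xi|=\langle\zeta\rangle$ and use $l\ge3$.

Apply this to the $\zeta$-th Fourier coefficient of $f_i$ in $t$. Multiply by $\langle\zeta\rangle^2$, sum over $\zeta$ and integrate over $Y$. This gives $\mathbb EK_2^2\le C$. Since also $\mathbb E\|\nabla h\|_\infty\le C$, a suitable realization exists.

*Proof of (b).* Take a smooth Littlewood–Paley decomposition $f_i=\sum_{j=0}^{j_*}f_{ij}$ in $t$, with $2^{j_*}\le CN$ and $\|f_{ij}\|_\infty\le C$. The frequencies satisfy $|\zeta|\le2$ for $j=0$, and $2^{j-1}\le|\zeta|\le2^{j+1}$ for $j\ge1$.

For $j\ge1$, choose smooth functions $\chi_{j,c}$ supported in the cubes of side $2^{1-j}$ centered at the points $c\in2^{-j}\mathbb Z^l/\mathbb Z^l$, with $\sum_c\chi_{j,c}^2=1$ and $|\nabla\chi_{j,c}|\le C2^j$. Put $\lambda=\sqrt{(m+1)\log N}$ and
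$$h=\sum_{j=1}^{j_*}h_j,\qquad h_j=\lambda2^{-j}\sum_cZ_{j,c}\,\chi_{j,c},$$
with independent standard Gaussian vectors $Z_{j,c}$. With probability at least $3/4$, all $|Z_{j,c}|$ are at most $C\lambda$. In that case $\|\nabla h\|_\infty\le C\log^2N$.

The pair $(\bar f_i,\Gamma_i)$ equals $\sum_jW_{ij}$, where $W_{ij}=\mathcal G*_zf_{ij}^h$ and the kernel satisfies $|\mathcal G(z)|\le C|z|^{1-l}$. Fix $j\ge1$ and a point $x=(t,y,s,z)$. Condition on all $h_{j'}$ with $j'\ne j$.

Each $h_j(z')$ is Gaussian with covariance $\lambda^24^{-j}I$. Averaging over it multiplies each $t$-frequency of $f_{ij}$ by at most $e^{-\lambda^2}=N^{-m-1}$. So the conditional mean of $W_{ij}(x)$ is $O(1/N)$.

Changing one $Z_{j,c}$ changes $W_{ij}(x)$ by at most $C\int_{\operatorname{supp}\chi_{j,c}}|\mathcal G(z-z')|\,dz'$. The squares of these bounds sum to at most
$$C4^{-j}\sum_{\xi\in\mathbb Z^l}\langle\xi\rangle^{2-2l}\le C4^{-j}.$$
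McDiarmid's inequality [15] states that a real function of independent variables with difference bounds $\beta_c$ deviates from its mean by more than $\theta$ with probability at most $2\exp(-2\theta^2/\sum\beta_c^2)$. Apply it to each component and take a union bound. With probability at least $3/4$, we get $|W_{ij}|\le C\lambda2^{-j}$ for all $i$ and $j\ge1$, at every point of a grid of mesh $N^{-3}$.

On the intersection of the two events, $W_{ij}$ has Lipschitz constant at most $CN\log^2N$, so this bound extends to all points. Bernstein's inequality in $t$ gives $[W_{ij}]_\infty\le C\lambda$, which also holds for $j=0$. Sum over $j$. □

**Theorem 4.2** (Single div–curl products). *Let $d\ge6r+6$, and let $f_1,\dots,f_r$ be real mean-zero functions on $\mathbb T^d$.*

(a) Exact factorization. *If $\|f_i\|_2\le1$, there are a divergence-free field $u$ and functions $v_i$ such that*
$$u\cdot\nabla v_i=f_i\quad\text{a.e.},\qquad\|u\|_2+\|\nabla v_i\|_2+\|v_i\|_\infty\le C.$$

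(b) Bounded flows. *If the $f_i$ are trigonometric polynomials of degree at most $N$, where $N\ge3$, and $\|f_i\|_\infty\le1$, there are a smooth divergence-free $u$ and Lipschitz $v_i$ such that*
$$\|u\|_\infty\le C\log^{7/2}N,\qquad\|\nabla v_i\|_2\le C\log^{5/2}N,\qquad\|f_i-u\cdot\nabla v_i\|_2\le C/N.$$

*Proof.* We give one construction for both parts. Assume for now that the $f_i$ are trigonometric polynomials of degree at most $N$. Take $h$ from the corresponding part of Theorem 4.1.

*Step 1: a planar potential.* The two squares $\{\varrho_\pm\le1\}$, where
$$\varrho_\pm(\tau)=2|\tau-a_\pm|_1,\qquad a_+=(0,0),\qquad a_-=(\tfrac12,\tfrac12),$$
tile $\mathbb T^2$. On these squares, define a field $X$ and a function $W$ by
$$\text{(a)}\quad X=\pm\varrho_\pm^{-1/2}(\tau-a_\pm),\qquad W=\pm2(\varrho_\pm^{1/2}-1);$$
$$\text{(b)}\quad X=\pm(\tau-a_\pm),\qquad W=\pm\log\max(\varrho_\pm,1/N).$$
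In both cases $X$ is bounded. Across the common edges, $W$ and the normal component of $X$ are continuous.

In case (a), $|W|\le2$, $W\in H^1$, $\operatorname{div}X=\pm\frac32\varrho_\pm^{-1/2}\in L^3$, and $X\cdot\nabla W=1$ almost everywhere.

In case (b), $|\operatorname{div}X|=2$ and $\|\nabla W\|_2^2\le C\log N$. Here $X\cdot\nabla W$ equals $1$ outside a set of measure $N^{-2}$, on which it vanishes.

*Step 2: transport through the windows.* For $0\le a\le k+1$, let $E_a$ average a function on $Y$ over $s,y_0,\dots,y_{a-1}$. Choose smooth probability densities $\beta_a$ supported in $I_a$. For a function $F$ on $Y$, define a vector field $\mathcal RF$ by
$$(\mathcal RF)_{y_a}=\beta_a(s)\int_0^{y_a}(E_a-E_{a+1})F\,dy_a',$$
$$(\mathcal RF)_s=\int_0^s\Big(F-\int_YF-\sum_{a=0}^k\beta_a\,(E_a-E_{a+1})F\Big)ds'.$$
Each integrand has mean zero in its variable of integration, so $\mathcal RF$ is periodic. Moreover,
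$$\operatorname{div}\mathcal RF=F-\int_YF,\qquad|\mathcal RF|\le C\sum_aE_a|F|.\tag{6}$$
The inequality also holds for Banach-space-valued $F$.

*Step 3: the flow.* Put $\Omega_0=\sum_{i,a}E_a\|\bar f_i\|_{H^1_t}$, so that $\|\Omega_0\|_2\le CK_2$. Apply Theorem 3.2 with $\varepsilon=1/N$ and $\Omega=\Omega_0/(1+\|\Omega_0\|_2)$ to obtain $p$. Write $\eta=(y,s,z)$ and $\tau=(\tau_1,\dots,\tau_r)\in(\mathbb T^2)^r$.

Let $\tilde f_i$, $F_i$ and $\tilde\Gamma_i$ be $f_i^h$, $\bar f_i$ and $\Gamma_i$ evaluated at $t=\tau-p(y,s)$. The map $p$ does not depend on $z$. So by (6), the field $\boldsymbol\Gamma_i=(\mathcal RF_i,\tilde\Gamma_i)$ satisfies
$$\operatorname{div}_\eta\boldsymbol\Gamma_i=\tilde f_i-\rho_i(\tau),\qquad|\rho_i|\le1/N,\qquad\|\boldsymbol\Gamma_i\|_q+\|\nabla_\tau\boldsymbol\Gamma_i\|_q\le CK_q.$$
Define
$$\tilde u_{\tau_i}=X(\tau_i)\operatorname{div}_\eta\boldsymbol\Gamma_i,\qquad\tilde u_\eta=-\sum_i\big(X(\tau_i)\cdot\nabla_{\tau_i}+\operatorname{div}X(\tau_i)\big)\boldsymbol\Gamma_i.$$
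This field is divergence-free, because distributional derivatives commute.

Let $P=h+p$, with components $P_i\in\mathbb R^2$. The shear $\Phi(t,\eta)=(t+P(\eta),\eta)$ is bi-Lipschitz and volume-preserving, and $\tilde f_i\circ\Phi=f_i$. Put
$$u=(D\Phi)^{-1}(\tilde u\circ\Phi),\qquad v_i=W(t_i+P_i(\eta)).$$
Then $\operatorname{div}u=0$ and
$$u\cdot\nabla v_i=\big[(X\cdot\nabla W)(\tau_i)\,(\tilde f_i-\rho_i)\big]\circ\Phi.\tag{7}$$

The component $\tilde u_{y_a}$ is supported where $s\in I_a$, and there $\partial_{y_a}p=0$. Therefore
$$|u\circ\Phi^{-1}|\le(1+\|\nabla h\|_\infty)|\tilde u|+|\tilde u_s|\,|\partial_sp|.\tag{8}$$
Integrating first in $t$, and using $\|\nabla p\|_2\le C$, also gives
$$\|\nabla v_i\|_2\le C\|\nabla W\|_2\,(1+\|\nabla h\|_\infty).\tag{9}$$

*Proof of (a).* Since $\operatorname{div}X\in L^3$ and $H^1(\mathbb T^2)\subset L^6$, the operator $X\cdot\nabla+\operatorname{div}X$ is bounded from $H^1$ to $L^2$. Hence $\|\tilde u\|_2\le C$. Translations in $\tau$ preserve the $H^1_\tau$ norm, so (6) gives $\|\tilde u_s(\cdot,\eta)\|_{L^2_\tau}\le C\Omega_0$. By the choice of $\Omega$, we have $\|\tilde u_s\partial_sp\|_2\le C$. Now (7)–(9) give the stated norm bounds, together with $|u\cdot\nabla v_i-f_i|\le1/N$.

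For general $f_i$, apply this to their Fourier truncations and let $N\to\infty$. Along a subsequence, $u$ converges weakly in $L^2$, while each $v_i$ converges weakly in $H^1$ and strongly in $L^2$. We may therefore pass to the limit in $u\cdot\nabla v_i=\operatorname{div}(v_iu)$.

*Proof of (b).* Here $\|\tilde u\|_\infty\le C(1+K_\infty)\le C\log^{3/2}N$. The first two bounds follow from (8) and (9), and the third from (7) and Step 1. Since the $v_i$ are Lipschitz, a sufficiently fine mollification of $u$ preserves all three. □

## 5. Markov-Admissible Variance Collapse

**Theorem 5.1** (Variance collapse for prescribed observables). *Let $r\ge1$ and $d\ge6r+6$.*

(a) Finite chains. *Let $G$ be the nearest-neighbour graph on $\mathbb Z_n^d$, $n\ge3$. Suppose that $\kappa^{-1}\le n^d\pi_x\le\kappa$ at every vertex and $\kappa^{-1}\le n^dw_{xy}\le\kappa$ on every edge. For any centered observables $f_1,\dots,f_r$, there is one $Q\in\mathcal M(L,\pi)$ such that*
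$$\sigma^2(f_i,Q)\le C\|f_i\|_\infty^2\log^{12}n\qquad(1\le i\le r),$$
*where $C=C(d,\kappa)$. Moreover, for every $T>0$, the stationary chain satisfies*
$$\mathbb E\Big(\frac1T\int_0^Tf_i(X_t)\,dt\Big)^2\le C\|f_i\|_\infty^2\Big(\frac1T+\frac{n^2}{T^2}\Big)\log^{12}n.\tag{10}$$

(b) Diffusions. *For mean-zero $f_1,\dots,f_r\in L^2(\mathbb T^d)$ and $\gamma>0$, there is a smooth divergence-free drift $b$ with $\|b\|_2\le\gamma$ and*
$$\sigma^2(f_i,\Delta+b\cdot\nabla)\le C_d\|f_i\|_2^2\,\gamma^{-2}\qquad(1\le i\le r).$$
*The rate is optimal: any smooth divergence-free drifts with $\|b_\gamma\|_2\le\gamma$ satisfy*
$$\liminf_{\gamma\to\infty}\gamma^2\sigma^2(f_i,\Delta+b_\gamma\cdot\nabla)\ge2\|f_i\|_1^2.$$

For comparison, under simple random walk the observable $\cos(2\pi x_1/n)$ has asymptotic variance of order $n^2$.

*Proof. Proof of (a).* Normalize so that $\|f_i\|_\infty\le1$. Let $g_i$ be the function on $\mathbb T^d$ equal to $n^d\pi_xf_i(x)$ on the cell $C_x=x/n+[0,1/n)^d$. It is bounded and has mean zero. A smooth Fourier cutoff at degree $n$ keeps it bounded by $C$ and changes it by $O(1/n)$ in $H^{-1}$. Theorem 4.2(b) therefore gives $u$ and $v_i$ with
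$$\|u\|_\infty\le a:=C\log^{7/2}n,\qquad\|\nabla v_i\|_2\le C\log^{5/2}n,$$
such that $e_i=g_i-u\cdot\nabla v_i$ satisfies $\|e_i\|_2\le C$ and $\|e_i\|_{H^{-1}}\le C/n$. We now drop the index $i$, on which $u$ does not depend.

Let $S_{xy}$ be the common face of adjacent cells, with unit normal $\mathbf e_{xy}$ pointing from $C_x$ to $C_y$. Let $v_x$ be the mean of $v$ on $C_x$. Define
$$J_{xy}=\frac1{\kappa an}\int_{S_{xy}}u\cdot\mathbf e_{xy},\qquad\psi_x=\frac{\kappa an}2\,v_x.$$
Then $J$ is a circulation and $|J_{xy}|\le\kappa^{-1}n^{-d}\le w_{xy}$. Thus $Q=L+D_\pi^{-1}J$ is admissible. The Poincaré inequality on pairs of adjacent cells gives $\mathcal E(\psi)\le Ca^2\|\nabla v\|_2^2$.

By the divergence theorem and $J\mathbf1=0$,
$$\pi_xf_x=(J\psi)_x+\sum_{y\sim x}\theta_{xy}+\int_{C_x}e,\qquad\theta_{xy}=\int_{S_{xy}}\Big(v-\frac{v_x+v_y}2\Big)u\cdot\mathbf e_{xy}.$$
The matrix $\theta$ is skew-symmetric. The $L^1$ trace and Poincaré inequalities give $|\theta_{xy}|\le Ca\int_{C_x\cup C_y}|\nabla v|$. Summation by parts then yields, for every lattice function $\phi$,
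$$\Big|\sum_x\phi_x\sum_{y\sim x}\theta_{xy}\Big|\le Ca\|\nabla v\|_2\,\mathcal E(\phi)^{1/2}.$$

Let $\bar\phi$ be the step extension of $\phi$, and let $\phi^*$ be its mollification at scale $1/n$. Then $\|\bar\phi-\phi^*\|_2+n^{-1}\|\nabla\phi^*\|_2\le C\mathcal E(\phi)^{1/2}$. Since $e$ has mean zero, it follows that $|\int e\bar\phi|\le C\mathcal E(\phi)^{1/2}$. Also $|\langle L\psi,\phi\rangle_\pi|\le\mathcal E(\psi)^{1/2}\mathcal E(\phi)^{1/2}$. With $B=C\log^6n$, we have obtained
$$f=Q\psi+R,\qquad\mathcal E(\psi)\le B^2,\qquad|\langle R,\phi\rangle_\pi|\le B\,\mathcal E(\phi)^{1/2}\quad\text{for all }\phi.\tag{11}$$

We finish with the standard martingale and resolvent argument [12]. Dynkin's formula gives
$$\Big\|\int_0^TQ\phi(X_t)\,dt\Big\|_{L^2}\le2\|\phi\|_\pi+\sqrt{2T\mathcal E(\phi)}.$$
After centering $\psi$, the Poincaré inequality gives $\|\psi\|_\pi\le CnB$. For $\chi=(T^{-1}-Q)^{-1}R$, (11) gives $T^{-1}\|\chi\|_\pi^2+\mathcal E(\chi)\le B^2$. Since $f=Q(\psi-\chi)+\chi/T$, we conclude that
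$$\Big\|\int_0^Tf(X_t)\,dt\Big\|_{L^2}\le CB(n+\sqrt T).$$
This is (10). Multiplying (10) by $T$ and letting $T\to\infty$ bounds the asymptotic variance.

*Proof of (b).* Normalize so that $\|f_i\|_2\le1$, and take $u$, $v_i$ and the constant $C$ from Theorem 4.2(a). Let $u_\delta$ be a mollification of $u$, and put
$$b=\gamma u_\delta/C,\qquad\psi_i=Cv_i/\gamma,\qquad Q=\Delta+b\cdot\nabla.$$
Then $f_i=Q\psi_i+\operatorname{div}E_i$, where $E_i=v_i(u-u_\delta)-\nabla\psi_i$. Since $v_i$ is bounded, $\|E_i\|_2\le2C^2/\gamma$ for small $\delta$.

Let $\chi_i=(-Q)^{-1}f_i$, so that $\sigma^2(f_i,Q)=2\|\nabla\chi_i\|_2^2$. Testing $-Q(\chi_i+\psi_i)=\operatorname{div}E_i$ against $\chi_i+\psi_i$ gives $\|\nabla(\chi_i+\psi_i)\|_2\le\|E_i\|_2$. This proves the upper bound.

For any smooth divergence-free $b$ with $\|b\|_2\le\gamma$, testing $-Q\chi_i=f_i$ against a smooth $\phi$ with $|\phi|\le1$ gives
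$$\int f_i\phi\le\|\nabla\chi_i\|_2\,(\|\nabla\phi\|_2+\gamma).$$
Let $\gamma\to\infty$, and then take the supremum over $\phi$. □

## 6. Open Questions

1. *Critical dimension.* Do Theorems 4.2(a) and 5.1 hold for one observable in every dimension $d\ge3$? Our proof assigns separate groups of coordinates to the planar potential, the balancing shear and the random shear. We do not expect twelve to be optimal.
2. *Endpoint norms.* In high dimension, is every Hardy space function a single product $u\cdot\nabla v$ with $\operatorname{div}u=0$ and $u,\nabla v\in L^2$? On $\mathbb Z_n^d$, does every observable attain the floor (2) up to a constant factor?
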